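# Finitely Many Quadratic Decision Rules Suffice in Tame Min-Max Problems with Generic Action Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust optimization problem acquires a combinatorial structure when each recourse decision must be taken from a finite menu. For nonlinear problems with continuous decisions this restriction is normally an approximation. We show that it is typically exact if the menus consist of quadratic decision rules.

We allow any finite number of stages of minimization, maximization and finite expectation. The data are Lipschitz and semialgebraic or, more generally, tame. The action sets to be replaced by menus satisfy an interior condition. Neither convexity nor smoothness is assumed. For almost every choice of polynomial action costs of sufficiently high degree, added stage by stage, there is an optimal policy that selects each action from finitely many rules. Each rule is affine in the state and its squared norm.

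Accuracy $\varepsilon$ can be reached with $O(\log(1/\varepsilon))$ affine rules per stage, or with $O(\varepsilon^{-m/2})$ constant rules at a stage with $m$ continuous variables. An example attains both orders on an open set of action costs, so the degree two cannot be lowered.

## 1 Introduction

Many planning problems alternate between decisions and observations. A firm installs capacity, observes demand, sets a price, and observes demand again. If every move is taken from a finite list, the value of the initial decision is a finite composition of minima, maxima and expectations. Scholtes [20] names such decision trees, along with robust problems with recourse, among the sources of combinatorial nonlinear programs. He develops stationarity conditions and an SQP method for these programs. For finite max-min functions he also shows that the required regularity holds after almost any constants have been added to the selection functions.

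The passage from a robust problem to a finite max-min problem in [20] rests on the hypothesis that there are finitely many candidates for the recourse action. Prices, quantities and controls are continuous, however, and their optimal values usually depend on the observations in a way that has no closed form. This paper asks how much is lost by insisting on finitely many candidates.

The question is also the central one in the theory of decision rules. Affine rules were introduced to robust optimization in [2], finite menus of constant rules in [4], and finite menus of affine rules are studied in [21]. Rules that are affine in nonlinear features of the observations are treated in [11].

The exactness results that we know of depend on special structure. Piecewise affine policies are optimal for linear min-max control with polyhedral data [1] and for two-stage linear problems with fixed recourse [22]; see [19] for a recent distributionally robust counterpart. Affine policies are optimal for a class of one-dimensional systems [5]. The number of constant rules needed in certain two-stage problems is bounded in [13, 15]. No such statement can hold for all nonlinear problems, because the optimal response may be a non-polynomial function that has to be matched in every scenario.

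We show that this obstruction is exceptional. Take any finite-horizon problem with tame Lipschitz data whose recourse sets satisfy an interior condition. At each decision stage add a cost that depends only on the action at that stage and is a polynomial of sufficiently high degree. This is the continuous counterpart of adding a constant to each candidate. The dynamics and the feasible sets are left as they are. For an open set of such costs of full measure we prove the following.

1. Finitely many rules of the form $s\mapsto y^0+Ms+|s|^2w$, where $s$ is the current state, are exactly optimal.
2. With affine rules, menus of size $O(\log(1/\varepsilon))$ are $\varepsilon$-optimal. The dimensions and the number of stages affect only the constant.
3. With constant rules, menus of size $O(\varepsilon^{-m/2})$ are $\varepsilon$-optimal, where $m$ is the number of continuous variables of the stage.

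If the opponent's action sets also satisfy the interior condition, they can be replaced by menus as well. The continuous problem then has the same optimal first decision and the same value as a finite decision tree.

The reason is that a policy may be inaccurate whenever the opponent has not played a worst case. We prove that the amount forfeited by the opponent dominates the error of an affine prediction of the optimal response. A finite menu of corrections then reduces this error to a small fraction of the forfeited amount.

For a single stage, the growth estimate behind this argument is the generic partial smoothness [16] established by Drusvyatskiy, Ioffe and Lewis [9]. Their theorem cannot simply be applied stage by stage, because earlier players react to the perturbation and steer the state into the singular sets of later stages. Generic structure theorems for two-level problems are known in generalized semi-infinite programming [12, 14]. They require smooth data and perturb the constraints too. In our setting degeneracies of the constraints persist, and the value functions need not be selections of finitely many smooth functions. In spirit, statement 1 resembles the generic finite convergence of Lasserre's hierarchy [18]. The distinction between the three degrees parallels the cluster effect in branch and bound [10].

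Section 2 describes the model. Section 3 introduces regret, active histories and a notion of regularity. Section 4 proves that regularity is generic, and Section 5 constructs the menus. Section 6 shows that the rates are sharp and that the perturbation is needed.

## 2 Problem Statement and Sample Problems

There are $k$ stages and a given initial state $s_0$. In state $s$ at stage $j$, an action $y\in Y_j(s)\subseteq\mathbb R^{n_j}$ is chosen, the cost $f_j(s,y)+q_j(y)$ is incurred, and the state becomes $g_j(s,y)$. States lie in Euclidean spaces, and $|\cdot|$ is the Euclidean norm. Put
$$S_0=\{s_0\},\qquad X_j=\{(s,y)\mid s\in S_{j-1},\ y\in Y_j(s)\},\qquad S_j=g_j(X_j).$$

Each stage is a *min stage*, a *max stage* or a *chance stage*. The first two are called *decision stages*. At a chance stage $Y_j$ is a fixed finite set whose elements have probabilities $p_j(s,y)$. The values are defined by $W_k=0$ and
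$$W_{j-1}(s)=\operatorname*{op}_{y\in Y_j(s)}\,[\,q_j(y)+Q_j(s,y)\,],\qquad Q_j(s,y)=f_j(s,y)+W_j(g_j(s,y)),\tag{1}$$
where op is the minimum, the maximum or the expectation. We abbreviate $W_0(s_0)$ to $W_0$.

We call a set or function *tame* if it is definable in a fixed o-minimal expansion of the real field [8]. The reader may substitute "semialgebraic" throughout. The wider notion also admits exponentials and logarithms. Our standing assumptions are as follows.

**(A1)** The sets $X_j$ and the functions $f_j,g_j,p_j$ on them are tame.

**(A2)** These functions are Lipschitz. The sets $Y_j(s)$ are nonempty and compact, and they are Lipschitz in $s\in S_{j-1}$ for the Hausdorff distance.

We regard these data as fixed and the *action costs* $q=(q_1,\dots,q_k)$ as variable. Let $N_j=1+\dim S_{j-1}$ at a decision stage, and let $N_j$ be the number of outcomes at a chance stage. At a decision stage, $\mathcal P_j$ is the space of polynomials on $\mathbb R^{n_j}$ of degree at most $D_j$, where
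$$D_j\ge N_1N_2\cdots N_j.\tag{2}$$
At a chance stage $\mathcal P_j=\{0\}$. We write $\mathcal P=\mathcal P_1\oplus\dots\oplus\mathcal P_k$, and use $\mathcal P_{\le j}$, $q_{>j}$ and similar symbols in the obvious way.

The functions $W_j$ and $Q_j$ depend on $q$ only through $q_{>j}$. By backward induction they are tame, and they are Lipschitz in all arguments while $q$ stays bounded.

A *rule* for stage $j$ is a map from states to $\mathbb R^{n_j}$. A *menu* is a finite set of rules such that at every $s\in S_{j-1}$ at least one of them takes a value in $Y_j(s)$. Given menus for a set $J$ of decision stages, the *restricted values* $\hat W_j$ are defined by (1), with $Y_j(s)$ replaced for $j\in J$ by the feasible values of the rules at $s$. At the other decision stages we take infima and suprema.

Polynomial rules cannot follow an arbitrary curved equality constraint. The stages that receive menus must therefore satisfy an interior condition.

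**Definition 2.1** *A decision stage $j$ is solid if its feasible actions lie in $\mathbb R^{m_j}\times\mathbb Z^{n_j-m_j}$ for some $m_j\ge0$, and there is $\kappa>0$ with the following property. For all $(s,y)\in X_j$ and $0<\tau\le1$, the set $Y_j(s)$ contains a closed $m_j$-dimensional ball of radius $\kappa\tau$ that lies in $y+(\mathbb R^{m_j}\times\{0\})$ and within distance $\tau$ of $y$.*

The condition holds for finite sets of integer points, for uniformly bounded convex sets containing a ball of fixed radius, and for finite unions of such convex sets. State equations are carried by the maps $g_j$ and are not affected by it.

### 2.1 Sample Problems

If the state records all previous actions, the model contains the robust problem with recourse
$$\min_{x\in X}\ \max_{u\in U(x)}\ \min_{y\in Y(x,u)}\ F(x,u,y)$$
and its versions with more alternations. The function $F$ may itself contain maxima, minima, absolute values and norms.

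If min and max stages alternate and the state has fixed dimension, we obtain closed-loop min-max control of a nonlinear system. The added costs depend only on individual controls and disturbances, so the problem keeps its state space. Our rules are then state feedback laws.

Finally, suppose a max stage selects one of several experts and the following chance stage uses that expert's probabilities. This gives the conservative decision trees described in [20], now with continuous decisions at the nodes.

## 3 Some Terminology

### 3.1 Regret and Active Histories

A *history* of length $j$ is a feasible sequence $h=(y_1,\dots,y_j)$ of actions. These histories form a compact tame set $H_j$. The state reached by $h$ is denoted by $s(h)$.

**Definition 3.1** *The regret of an action at a decision stage is*
$$r_j(s,y)=|\,q_j(y)+Q_j(s,y)-W_{j-1}(s)\,|.$$
*At a chance stage the regret is zero. The regret $R(h)$ of a history is the sum of the regrets of its actions. A history is active if its regret is zero.*

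Thus $R$ is continuous, and it counts the mistakes of both players with a positive sign. The active histories form a tree. For an active history $v$ we write $s_v=s(v)$. Its *successors* are the active histories $c=(v,y_c)$. At a decision stage the actions $y_c$ are exactly the optimal actions at $s_v$.

### 3.2 Regularity

Given a linear subspace $L_v$ of the space containing $s_v$, put
$$\rho_v(s)=|s-s_v|^2+\operatorname{dist}(s-s_v,L_v).$$
This function grows quadratically along $L_v$ and linearly across it.

**Definition 3.2** *The action costs $q$ are regular if there are at most $N_1\cdots N_j$ active histories of each length $j$, and there are subspaces $L_v$, matrices $A_c$ and constants $C,R_0>0$ with the following property. For every history $h$ with $R(h)<R_0$ there is an active history $v$ of the same length such that $s=s(h)$ satisfies*
$$\rho_v(s)\le C\,R(h).\tag{3}$$
*Moreover, if the next stage is a decision stage, every optimal action $y$ at $s$ satisfies*
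$$|\,y-y_c-A_c(s-s_v)\,|\le C\rho_v(s)\tag{4}$$
*for some successor $c$ of $v$.*

### 3.3 Tame Sets

We use the following standard facts [8].

- Sets and maps defined from tame ones by first-order formulas are tame.
- A tame set is a finite union of tame $C^2$ manifolds, which can be chosen so that a given tame map is $C^2$ on each.
- Projections do not raise dimension. The dimension of a tame set is at most that of its projection plus the largest dimension of a fiber.
- A tame subset of $\mathbb R^n$ has measure zero if and only if its dimension is less than $n$, and this holds if and only if it is nowhere dense.
- A tame Lipschitz function $G$ on an open set has one-sided directional derivatives $G'(z;t)$.

In particular, a tame map on an open set is locally $C^2$ outside a null set. If it takes finitely many values, it is locally constant outside a null set. Note also that Definition 3.2 is a first-order condition, so the regular $q$ form a tame set.

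## 4 Regularity Is Generic

We need three lemmas. The first uses a dimension count that goes back to Bernard and Contreras [3] in the setting of Lagrangian systems.

**Lemma 4.1** *For almost every $q$, there are at most $N_j$ optimal actions at every decision stage $j$ and every state $s\in S_{j-1}$. Hence there are at most $N_1\cdots N_j$ active histories of length $j$.*

**Proof.** Fix $q_{>j}$ and $s$. Let $B_s$ be the set of $q_j$ with more than $N_j$ optimal actions. Partition $B_s$ into manifolds on which the optimal value $\omega(q_j)$ is $C^2$.

If $y$ is optimal at a point of such a manifold, the function $q_j\mapsto q_j(y)+Q_j(s,y)-\omega(q_j)$ has an extremum there. Every tangent vector $\delta$ therefore satisfies $\delta(y)=d\omega(\delta)$. Thus the polynomial $\delta$ takes equal values at $N_j+1$ distinct points. Since $D_j\ge N_j$, these are $N_j$ independent linear conditions, and $\dim B_s\le\dim\mathcal P_j-N_j$.

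The union of the sets $B_s$ over $s\in S_{j-1}$ has dimension at most $\dim\mathcal P_j-1$. The assertion follows from Fubini's theorem. Q.E.D.

For fixed $\bar q$, let $I_i\subseteq\mathcal P_i$ be the space of polynomials that vanish at the last action of every active history of length $i$.

**Lemma 4.2** *Let $v$ be active for $\bar q$ and of length $j$, and let $\delta\in I_i$ with $i\ge j$. Then*
$$W_j(s,\bar q+t\delta)-W_j(s,\bar q)=o(t)\qquad\text{as }t\to0\text{ and }s\to s_v\text{ in }S_j.$$

**Proof.** The difference is zero for $j=i$. We proceed by backward induction on $j$.

Suppose stage $j+1$ is a decision stage. The difference of the two optimal values is bounded in modulus by the difference of the two objectives at an optimizer of one of them. All limit points of these optimizers are optimal at $(s_v,\bar q)$, so they define successors of $v$. If $j+1=i$, the objectives differ by $t\delta(y)$, and $\delta(y)\to0$. If $j+1<i$, the induction hypothesis applies to the successors.

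At a chance stage all outcomes define successors, and we average the induction hypothesis. Q.E.D.

The third lemma is a consequence of Verdier stratification. Its use in nonsmooth optimization is due to [6, 7].

**Lemma 4.3** *Let $G$ be a tame Lipschitz function on an open set. This set has a finite partition into tame $C^2$ manifolds, called strata, with the following properties. If $\bar z$ lies in the stratum $\Sigma$, then $G'(\bar z;\cdot)$ is linear on $T_{\bar z}\Sigma$, and there is $C$ such that*
$$|G'(z;t)-G'(z';t)|\le C\,|z-z'|\,|t|\tag{5}$$
*for all $z$ near $\bar z$, all $z'\in\Sigma$ near $\bar z$, and all $t\in T_{z'}\Sigma$. Consequently, for $t\in T_{\bar z}\Sigma$ and arbitrary $d$,*
$$G(\bar z+d+t)=G(\bar z+d)+G'(\bar z;t)+O(|t|^2+|d|^2)\qquad\text{as }d,t\to0,\tag{6}$$
$$G'(\bar z;d+t)=G'(\bar z;d)+G'(\bar z;t).\tag{7}$$

**Proof.** By Loi's theorem [17], the graph of $G$ has a finite tame $C^2$ stratification satisfying Verdier's condition. This means that, locally around each point of a stratum, every unit vector tangent to that stratum at $\zeta'$ lies within $C|\zeta-\zeta'|$ of the tangent space at $\zeta$ to the stratum containing $\zeta$.

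Since $G$ is Lipschitz, the strata project diffeomorphically onto $C^2$ manifolds, and their tangent vectors have the form $(t,G'(z;t))$. This gives the linearity.

Verdier's condition provides a vector $(t_1,G'(z;t_1))$ within $C|z-z'||t|$ of $(t,G'(z';t))$. As $G'(z;\cdot)$ is uniformly Lipschitz, (5) follows. Integrating (5), with $z'=\bar z$, along the segment from $\bar z+d$ to $\bar z+d+t$ gives (6). Scaling $d$ and $t$ to zero gives (7). Q.E.D.

We can now prove the main technical result. The idea is to compare a history of small regret with a history that is active for slightly different action costs.

**Proposition 4.1** *Under (A1), (A2) and (2), the regular action costs contain an open dense subset of $\mathcal P$ of full measure.*

**Proof.** The set of regular $q$ is tame. It therefore suffices to show that almost every $q$ in a bounded open box is regular.

*Removing the constraints.* Consider a min stage $j$. Let $K$ be a ball containing all its feasible actions in its interior. Let $\lambda\ge1$ be a Lipschitz constant for $Y_j$, for $Q_j$, and for $q_j$ on $K$, valid throughout the box. With $\Lambda=2\lambda(1+\lambda)$, define for arbitrary $s$ and $y$
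$$G_j(s,y,q_{>j})=\min_{\xi\in X_j}\,[\,Q_j(\xi,q_{>j})+\Lambda\,|(s,y)-\xi|\,].$$
This function is tame and Lipschitz, and it equals $Q_j$ on $X_j$.

Let $s\in S_{j-1}$ and $y\in K$, and let $\xi\in X_j$ be at distance $\theta$ from $(s,y)$. By (A2) there is $y'\in Y_j(s)$ such that $|(s,y')-\xi|$ and $|y'-y|$ are both at most $(1+\lambda)\theta$. Hence
$$Q_j(\xi)+\Lambda\theta+q_j(y)\ge Q_j(s,y')+q_j(y')\ge W_{j-1}(s).$$
Every optimal action at $s$ therefore minimizes $G_j(s,\cdot,q_{>j})+q_j$ over all of $K$. Max stages are treated in the same way with the signs reversed. We stratify each $G_j$ by Lemma 4.3.

*Choice of the action costs.* By Lemma 4.1, outside a tame null set the active histories can be listed in lexicographic order as finitely many tame functions of $q$. For a successor $c$ of $v$ at a decision stage $j$, put
$$z_c(q)=(s_v(q),y_c(q),q_{>j}),\qquad E_c(q)=\{e\mid(0,e,0)\in T_{z_c(q)}\Sigma\},$$
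where $\Sigma$ is the stratum of $G_j$ containing $z_c(q)$. By Section 3.3, almost every $\bar q$ has a neighborhood on which:

- the tree of active histories has constant shape, and all $s_v$ and $y_c$ are $C^2$;
- each $z_c$ has constant rank and takes values in a single stratum;
- each $E_c(q)$ has constant dimension, and hence depends continuously on $q$.

Fix such a $\bar q$. All differentials below are taken at $\bar q$, and regrets refer to $\bar q$. For an active history $v$ of length $j$ define
$$L_v=ds_v(\mathcal P_{\le j}).$$
This is the space of directions in which the state can be moved by changing past costs only. We prove the following two statements by induction on $j$.

**(I)** $ds_v(I_i)\subseteq L_v$ for all $i>j$.

**(II)** $\rho_v(s(h))\le CR(h)$ for all $h\in H_j$ near $v$.

Both are trivial for the empty history. Suppose they hold for $v$ of length $j-1$, and let $c$ be a successor. We first treat a min stage; a max stage is symmetric.

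Write $G,z,E(q)$ for $G_j,z_c,E_c(q)$. Let $\bar s,\bar y,\bar z,E$ be the values of $s_v,y_c,z,E(\cdot)$ at $\bar q$, and put
$$\Phi(s,y)=G(s,y,\bar q_{>j})+\bar q_j(y).$$
The point $y_c(q)$ is an unconstrained local minimizer of $G(s_v(q),\cdot,q_{>j})+q_j$, and $G'$ is linear on tangent spaces. Hence, for $q$ near $\bar q$,
$$G'(z(q);(0,e,0))=-\nabla q_j(y_c(q))^\top e\qquad\text{for all }e\in E(q).\tag{8}$$

*Step 1: Two families of perturbations.* Let $\Pi$ be the orthogonal projection onto $L_v$. Choose a linear map $a$ with values in $\mathcal P_{<j}$ such that $ds_v(a(\Delta))=\Pi\Delta$.

For $w\in\mathbb R^{n_j}$ put
$$\phi_w(y)=w^\top(y-\bar y)\prod_{y'}\ell_{y'}(y).$$
Here $y'$ runs over the last actions, other than $\bar y$, of the active histories of length $j$, and $\ell_{y'}$ is affine with $\ell_{y'}(y')=0$ and $\ell_{y'}(\bar y)=1$. By (2) we have $\phi_w\in I_j$, and $\nabla\phi_w(\bar y)=w$.

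Define $b(w)=\phi_w-a(ds_v(\phi_w))$. Statement (I) gives $ds_v(b(w))=0$. With $A=dy_c\circ a$ and $B=dy_c\circ b$ we obtain
$$dz(a(\Delta))=(\Pi\Delta,A\Delta,0),\qquad dz(b(w))=(0,Bw,0).\tag{9}$$
Both vectors are tangent to $\Sigma$, so the range of $B$ lies in $E$.

For small $\Delta$ and $w$, the action costs $q'=\bar q+a(\Delta)+b(w)$ satisfy $q'_j=\bar q_j+\phi_w$ and $q'_{>j}=\bar q_{>j}$. By Taylor's formula,
$$(s_v(q'),y_c(q'))=(\bar s+\Pi\Delta,\ \bar y+A\Delta+Bw)+O(|\Delta|^2+|w|^2).\tag{10}$$

*Step 2: Linear growth across $E$.* By the constant rank theorem, $\mathcal N=z^{-1}(\bar z)$ is a manifold near $\bar q$, with tangent space $\ker dz$ at $\bar q$. By (8), the affine map
$$\Gamma(q)=\nabla q_j(\bar y)-\nabla\bar q_j(\bar y)$$
sends $\mathcal N$ into $E^\perp$.

If $Bw=0$, then $b(w)$ is tangent to $\mathcal N$ by (9), and $d\Gamma(b(w))=w$. Thus $\ker B\subseteq E^\perp$. Since the range of $B$ lies in $E$, counting dimensions gives
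$$\ker B=E^\perp,\qquad B(E)=E.\tag{11}$$

It follows that $\Gamma:\mathcal N\to E^\perp$ is a submersion at $\bar q$. Its image therefore contains a closed ball of some radius $\alpha>0$ about zero in $E^\perp$. For every $q\in\mathcal N$, the point $\bar y$ minimizes $\Phi(\bar s,\cdot)+q_j-\bar q_j$ over $K$. Given a small vector $d$, choose $q\in\mathcal N$ with $\Gamma(q)^\top d=-\alpha\operatorname{dist}(d,E)$. This yields
$$\Phi(\bar s,\bar y+d)-\Phi(\bar s,\bar y)\ge\alpha\operatorname{dist}(d,E)-C|d|^2.\tag{12}$$

*Step 3: Statement (I) for $c$.* Let $\delta\in I_i$ with $i>j$, and put $\delta'=\delta-a(ds_v(\delta))$. By (I) for $v$, the tangent vector $t=dz(\delta')$ has the form $(0,e,\delta)$.

Lemma 4.2, applied to $c$, gives $G'(\bar z;(0,0,\pm\delta))=0$. By (7),
$$G'(\bar z;(0,\pm e,0))=\pm G'(\bar z;t).$$
The derivatives of $\Phi(\bar s,\cdot)$ at $\bar y$ in the directions $e$ and $-e$ therefore add up to zero. By (12), each is at least $\alpha\operatorname{dist}(e,E)$. Hence $e\in E$, and $e=Bw$ for some $w$.

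Both $ds_v$ and $dy_c$ now vanish on $\delta''=\delta'-b(w)$. Since $s_c=g_j(s_v,y_c)$ and $g_j$ is Lipschitz, also $ds_c(\delta'')=0$. As $\delta-\delta''\in\mathcal P_{\le j}$, we conclude that $ds_c(\delta)\in L_c$.

*Step 4: Quadratic growth.* Let $(s,y)\in X_j$ be near $(\bar s,\bar y)$, and abbreviate
$$\Delta=s-\bar s,\qquad \rho=\rho_v(s),\qquad r=r_j(s,y).$$
For small $w$, let $(s',y')$ be the point (10). Then $|s-s'|\le C(\rho+|w|^2)$, and $y'$ minimizes $\Phi(s',\cdot)+\phi_w$ over $K$. Hence
$$\begin{aligned}
r&\ge\Phi(s,y)-\Phi(s,y')\\
&\ge\Phi(s',y)-\Phi(s',y')-C(\rho+|w|^2)\\
&\ge\phi_w(y')-\phi_w(y)-C(\rho+|w|^2).
\end{aligned}$$
We have $|\phi_w(y')|\le C|w|(|\Delta|+|w|)$ and $\phi_w(y)=w^\top(y-\bar y)+O(|w||y-\bar y|^2)$. Take $w=-\beta(y-\bar y)$ with a sufficiently small constant $\beta>0$. For $y$ close to $\bar y$ this gives
$$|y-\bar y|^2\le C(r+\rho).\tag{13}$$

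*Step 5: Statement (II) for $c$.* Put $d=y-\bar y-A\Delta$. By (13), $|d|^2\le C(r+\rho)$.

In the inequality $r\ge\Phi(s,y)-\Phi(s,\bar y+A\Delta)$, replace $s$ by $\bar s+\Pi\Delta$ at a cost of $O(\rho)$. Then apply (6) to both terms, with the tangent vector $(\Pi\Delta,A\Delta,0)$, and use Taylor's formula for $\bar q_j$. We obtain
$$r\ge\Phi(\bar s,\bar y+d)-\Phi(\bar s,\bar y)-C(\rho+|d|^2).$$
Together with (12) this shows that
$$\operatorname{dist}(d,E)\le C(r+\rho).\tag{14}$$

By (11) there is a unique $w\in E$ such that $Bw$ is the orthogonal projection of $d$ onto $E$, and $|w|\le C|d|$. For this $w$, the costs $q'$ in (10) satisfy
$$|q'-\bar q|^2+|(s,y)-(s_v(q'),y_c(q'))|\le C(r+\rho).\tag{15}$$
Since $g_j$ is Lipschitz and $s_c$ is $C^2$,
$$g_j(s,y)=s_c(q')+O(r+\rho)=s_c(\bar q)+ds_c(q'-\bar q)+O(r+\rho).$$
Here $q'-\bar q\in\mathcal P_{\le j}$, so $\rho_c(g_j(s,y))\le C(r+\rho)$. Statement (II) for $v$ now gives (II) for $c$.

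*Step 6: The optimal response.* Keep the notation of Step 5, and suppose that $y$ is optimal at $s$, so that $r=0$. Put $y'=y_c(q')$. For a unit vector $e\in E(q')$, optimality gives
$$G'((s,y,\bar q_{>j});(0,\pm e,0))\pm\nabla\bar q_j(y)^\top e\ge0.$$
By (5) and (15), we may move the base point of $G'$ to $z(q')$ at a cost of $O(\rho)$. Using (8) at $q'$, we find
$$|(\nabla q'_j(y')-\nabla\bar q_j(y))^\top e|\le C\rho.$$

Now $|y-y'|\le C\rho$, while $|w|$ and $|y'-\bar y|$ are at most $C\sqrt\rho$. Consequently
$$\nabla q'_j(y')-\nabla\bar q_j(y)=\nabla\phi_w(y')+O(\rho)=w+O(\rho).$$
The projection of $w$ onto $E(q')$ is thus $O(\rho)$. Since $w\in E$ and $E(q')$ is close to $E$, we get $|w|\le C\rho$. With (14) this gives $|d|\le C\rho$, which is (4) with $A_c=A$.

*Chance stages and conclusion.* At a chance stage $y_c$ is locally constant. The last paragraph of Step 3 applies with $\delta''=\delta'$, and (15) holds with $q'=\bar q+a(\Delta)$. Thus (I) and (II) pass to $c$ as before, and the induction is complete.

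By compactness, a history of sufficiently small regret is as close as we wish to an active history $v$. The optimal actions at its final state are then close to those at $s_v$. Statement (II) and Step 6 therefore give (3) and (4). Q.E.D.

## 5 Finite Menus

**Theorem 5.1** *Assume (A1), (A2) and (2). Let $q$ be regular, which is the case on an open dense subset of $\mathcal P$ of full measure. Let $J$ be any set of solid decision stages, and let $0<\eta<1$.*

*(a) There are menus for the stages in $J$, consisting of rules of the form*
$$s\mapsto y^0+Ms+|s|^2w,\tag{16}$$
*such that for all $j$ and all $h\in H_j$*
$$|\hat W_j(s(h))-W_j(s(h))|\le\eta R(h).\tag{17}$$
*In particular $\hat W_0=W_0$.*

*(b) For $0<\varepsilon\le1/2$, estimate (17) holds with right-hand side $\eta(R(h)+\varepsilon)$ for suitable menus of $O(\log(1/\varepsilon))$ affine rules per stage.*

*(c) The estimate in (b) also holds for suitable menus of $O(\varepsilon^{-m_j/2})$ constant rules at stage $j$.*

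*The implied constants depend on the problem, $q$ and $\eta$, but not on $\varepsilon$.*

If all min stages are solid, take $J$ to be the set of these stages. The policy that solves the restricted recursion then guarantees an expected cost of at most $W_0$ against an unrestricted opponent. It is therefore exactly optimal.

**Proof.** Put $\varepsilon=0$ in case (a), and choose $\gamma>0$ with $(1+\gamma)^k-1\le\eta$. We first construct, for each $j\in J$, a menu that offers at every $h\in H_{j-1}$ a feasible action of regret at most
$$\gamma(R(h)+\varepsilon).\tag{18}$$
Let $\lambda$ be a Lipschitz constant of $r_j$. Write $s=s(h)$, and let $y^*$ be optimal at $s$. We may decrease $R_0$ as needed.

Suppose first that $R(h)\ge R_0$. By solidity, the feasible actions within distance $\min\{1,\gamma R_0/\lambda\}$ of $y^*$ include a ball of fixed radius. One finite grid meets all these balls. Its points, used as constant rules, satisfy (18).

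Now suppose that $R(h)<R_0$, and take $v$ and $c$ from Definition 3.2 for $y=y^*$. For small $R_0$, the integer coordinates of $y^*$ and $y_c$ agree, so we may set the corresponding rows of $A_c$ to zero. Let $P$ be the orthogonal projection onto $L_v^\perp$, and put
$$\Delta=s-s_v,\qquad \sigma(s)=|\Delta|^2+\|P\Delta\|_\infty.$$
Then $\sigma\le\rho_v\le C\sigma$, and we may assume $\sigma(s)\le1$.

Let $0<\beta\le1$, and let $\tau>0$ satisfy $\sigma(s)\le\tau\le1$. By solidity there is a feasible ball of radius $\kappa\beta\tau$ within distance $\beta\tau$ of $y^*$. By (4), its center is $y_c+A_c\Delta+\tau w^*$, where $w^*$ lies in a fixed bounded subset of $\mathbb R^{m_j}\times\{0\}$. Let $\mathcal W$ be a finite $\kappa\beta$-net of that subset. Then for some $w\in\mathcal W$ the action
$$y_c+A_c\Delta+\tau w\tag{19}$$
is feasible and has regret at most $\lambda\beta\tau$. In each case below we choose $\tau\le2(\sigma(s)+\varepsilon)$. By (3), a fixed small $\beta$ then gives (18).

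For (a), take $\tau=\sigma(s)$. At every $s$ this is the value of one of the finitely many functions $|\Delta|^2\pm(P\Delta)_i$. Substituting these functions in (19) gives finitely many rules of the form (16). If $\sigma(s)=0$, then $s=s_v$, and these rules return the optimal action $y_c$.

For (b), let $\tau$ be the smallest power of two that is at least $\max\{\sigma(s),\varepsilon\}$. There are $O(\log(1/\varepsilon))$ possible values, and (19) is affine in $s$ for each of them.

For (c), use the same $\tau$. Since $|\Delta|\le\sqrt\tau$, the feasible ball lies within $C\sqrt\tau$ of $y_c$. A grid of $O(\tau^{-m_j/2})$ points meets all such balls. Summing over $\tau$ gives $O(\varepsilon^{-m_j/2})$ points if $m_j\ge1$. If $m_j=0$, there are only finitely many actions in any case.

It remains to compare the values. Put $\eta_j=(1+\gamma)^{k-j}-1$ and $R^\varepsilon=R+\varepsilon$. We show by backward induction that
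$$|\hat W_j(s(h))-W_j(s(h))|\le\eta_jR^\varepsilon(h).$$
This is trivial for $j=k$. Consider a min stage $j$, a history $h\in H_{j-1}$, and a feasible action with regret $r$. By the induction hypothesis, its objective in the restricted recursion, minus $W_{j-1}(s(h))$, lies between
$$r-\eta_j(R^\varepsilon(h)+r)\quad\text{and}\quad r+\eta_j(R^\varepsilon(h)+r).$$
The lower bound is at least $-\eta_jR^\varepsilon(h)$ for every action, because $\eta_j<1$. Whether or not $j\in J$, an action satisfying (18) is available. For that action the upper bound is at most $\eta_{j-1}R^\varepsilon(h)$. Max stages are symmetric, and at chance stages we take expectations. Q.E.D.

### 5.1 Finite Decision Trees

Suppose the first stage is a min stage, and call its action $x$. Let $V(x)=q_1(x)+Q_1(s_0,x)$ be the objective of this decision, and let $\hat V$ be its restricted counterpart.

If all later decision stages have menus, then $\hat V(x)$ is the value of a finite decision tree parametrized by $x$. It is computed from the data by finitely many quadratic substitutions, feasibility tests, minima, maxima and weighted sums. No inner continuous optimization remains.

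**Corollary 5.1** *Assume (A1), (A2) and (2). Suppose that the first stage is a min stage and all later decision stages are solid. For almost every $q$ and every $0<\eta<1$, there are menus of rules (16) for these stages such that*
$$(1-\eta)(V(x)-W_0)\le\hat V(x)-W_0\le(1+\eta)(V(x)-W_0)$$
*for all feasible $x$. In particular, $V$ and $\hat V$ have the same minimum value and the same unique global minimizer.*

**Proof.** The history $(x)$ has regret $V(x)-W_0$, so the inequalities are (17) for $j=1$. The minimizer is unique because $N_1=1$. Q.E.D.

### 5.2 Constraints Without Complete Recourse

Assumption (A2) requires a feasible action in every state. Constraints that the minimizing player can satisfy only by planning ahead can also be handled, provided they are perturbed too.

Suppose there are no chance stages, and let $F_0$ and $F_1$ be tame Lipschitz functions of the final state $s_k$. Consider the problem of finding the least $t$ for which the minimizing player can guarantee
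$$F_0(s_k)+\sum_jq_j(y_j)\le t,\qquad F_1(s_k)+\sum_jq_j(y_j)\le0.\tag{20}$$
If the state records all actions, $F_1$ can be any max-min combination of tame Lipschitz constraint functions linking the stages. No constraint qualification is imposed on it.

**Corollary 5.2** *Assume (A1), (A2) and (2). Suppose there are no chance stages and all min stages are solid. For almost every $q$, problem (20) is either infeasible or has an optimal policy that uses finitely many rules of the form (16).*

**Proof.** Let $\omega(t,q)$ be the value of (1) with terminal cost $\max\{F_0-t,F_1\}$ and no other costs apart from $q$. The conditions (20) can be guaranteed if and only if $\omega(t,q)\le0$. The function $\omega$ is continuous and tends to $+\infty$ as $t\to-\infty$. If the problem is feasible, its optimal value $t^*$ therefore exists and satisfies $\omega(t^*,q)=0$.

Let $T(q)$ be the set of $t$ for which $q$ is not regular. The set of pairs $(t,q)$ with $t\in T(q)$ is tame, and it is null by Proposition 4.1 and Fubini's theorem. Hence $T(q)$ is finite for almost every $q$.

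Adding a constant to $q_1$ leaves $T(q)$ unchanged and adds that constant to $\omega$. The tame set
$$\{q\mid\omega(t,q)=0\text{ for some }t\in T(q)\}$$
thus meets almost every line in this direction in a finite set, and so it is null. Outside this set, Theorem 5.1(a) applies at $t=t^*$. Q.E.D.

## 6 Limits of the Result

The first example shows that the orders in Theorem 5.1 are best possible, already for two stages with convex recourse.

**Proposition 6.1** *Let $\psi(u)=u+|u|^2e_1$ on $\mathbb R^m$, where $e_1$ is the first unit vector, and consider*
$$\max_{u\in[-1,1]^m}\ \min_{y\in[-m-1,\,m+1]^m}\ -|u|^2+7\,|y-\psi(u)|+q_1(u)+q_2(y).$$
*Fix any degrees $D_1,D_2$. For all sufficiently small $q$, a menu for the second stage with $\hat W_0\le W_0+\varepsilon$ has $\Omega(\log(1/\varepsilon))$ elements if its rules are affine, and $\Omega(\varepsilon^{-m/2})$ elements if they are constant. In particular, no finite menu of affine rules is exact.*

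**Proof.** For small $q$, the function $q_2$ is 1-Lipschitz on its box. The objective is then at least $V(u)+6|y-\psi(u)|$, with equality at $y=\psi(u)$, where
$$V(u)=-|u|^2+q_1(u)+q_2(\psi(u)).$$
Moreover, $V$ has a maximizer $\bar u$ with $|\bar u|\le1/8$, and $\nabla^2V\succeq-3I$. Thus $V(u)\ge W_0-\frac32|u-\bar u|^2$. If $\hat W_0\le W_0+\varepsilon$, then every $u$ is served by some rule $\xi$, in the sense that
$$|\xi(u)-\psi(u)|\le\tfrac14|u-\bar u|^2+\tfrac16\varepsilon.\tag{21}$$

For affine rules, consider the points $u=\bar u+te_1$ with $t=10^{-i}\ge\sqrt\varepsilon$ and $i\ge1$. Along this line the first component of $\xi-\psi$ is $\ell(t)-t^2$, with $\ell$ affine. Inequality (21) forces
$$t^2/2\le\ell(t)\le3t^2/2.$$
Suppose one rule served three of these values $t_1<t_2<t_3$. The slope of $\ell$ would be less than $2t_2$ on $[t_1,t_2]$ and greater than $4t_2$ on $[t_2,t_3]$, which is impossible. Each rule therefore serves at most two of $\lfloor\frac12\log_{10}(1/\varepsilon)\rfloor$ points.

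For constant rules, let $\varepsilon\le1/64$ and consider the ball $|u-\bar u|\le\sqrt\varepsilon$. On this ball $|\psi(u)-\psi(u')|\ge|u-u'|/2$, and the right-hand side of (21) is at most $\varepsilon/2$. Each constant thus serves a subset of diameter at most $2\varepsilon$. Comparing volumes shows that at least $(2\sqrt\varepsilon)^{-m}$ constants are needed. Q.E.D.

The second example shows that the perturbation cannot be omitted. It also shows that no degree independent of the dimensions will do, in contrast to single-stage problems, where linear perturbations suffice [9].

**Proposition 6.2** *For every $D$ there is a min-max-min problem on boxes, with Lipschitz semialgebraic cost, that has the following property. For all sufficiently small action costs of degree at most $D$, including zero, no policy that takes its last action from a finite menu of polynomial rules is optimal.*

**Proof.** Let $\psi(u)=1/(1+u^2)$ on $[-1,1]$. Let $\chi_1,\dots,\chi_n$ be a basis of the functions with mean zero in the span of $1,u,\dots,u^D,\psi,\dots,\psi^D$. Consider
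$$\min_{x\in[-1,1]^n}\ \max_{u\in[-1,1]}\ \min_{y\in[0,2]}\ x^\top\chi(u)+|y-\psi(u)|+q_1(x)+q_2(u)+q_3(y).$$
For small $q$, the unique optimal last action is $\psi(u)$. We can write
$$q_2(u)+q_3(\psi(u))=\text{const}-\bar x^\top\chi(u)$$
with $\bar x$ small.

A nonzero continuous function with mean zero has a positive maximum. Hence $\max_u(x-\bar x)^\top\chi(u)\ge\alpha|x-\bar x|$ for some $\alpha>0$ independent of $q$. For small $q_1$, the unique optimal first action is therefore $\bar x$.

After this action every $u$ is a worst case, so an optimal policy must return $\psi(u)$ for all $u$. A polynomial agrees with $\psi$ at only finitely many points. Q.E.D.

Theorem 5.1 is an existence result for the problem with the added costs and the given initial state. It provides neither a uniform bound on the size of the menus nor an efficient way of finding them. The degree bound (2) can grow exponentially with the number of stages, and we do not know whether this growth is necessary.
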